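\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\title[A Diophantine threshold for clustering extremes]{A Diophantine Threshold for Spectral Clustering of Rank-Standardized Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Angular measure, Diophantine approximation, linear factor model, nearest neighbor graphs, ranks, spectral clustering}

\begin{document}

\begin{abstract}
Avella Medina, Davis and Samorodnitsky showed that logarithmically many nearest neighbors suffice for spectral clustering of the extremes of a bivariate linear factor model. We prove that this fails once the margins are standardized by ranks, as is customary in applications, and we find the correct order. For an extremal sample of size of order $N$, the threshold is an explicit quantity $K$ that measures how well the slopes of the atoms of the angular measure are approximated by fractions. The $k$-nearest neighbor graph splits a cluster if $k\ll K$. If $K\ll k\ll N$ and a few of the largest observations are discarded, its components are exactly the clusters. The threshold is always at least $N^{1/4}/2$. It is of order $N^{1/2}$ if a slope is rational, and it is $N^{1/4+o(1)}$ for almost every loading matrix. In the latter case, when $k\le N^{1/4-\epsilon}$, no component contains a positive fraction of the extremes.
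\end{abstract}
\maketitle

\section{Introduction}

The assessment of joint risks, such as simultaneous pollution peaks or simultaneous financial losses, rests on knowing the directions in which large observations tend to fall. Extreme value theory encodes these directions in the angular measure. Since the variables are usually on different scales and have unknown distributions, an analysis normally begins by replacing each variable by its ranks.

Clustering has become a common way of summarizing the angular measure \cite{JW,FI,DTB}, and factor models, whose angular measures are discrete, are its natural testing ground; see also \cite{ZBMNW,BB}. For many purposes the passage to ranks is known to be harmless. The rank-based empirical angular measure is asymptotically normal in the plane \cite{EHP,ES} and satisfies concentration inequalities in every dimension \cite{CJLSS}, and rank-based spherical $k$-means is consistent \cite{JW}. These results describe the extremal sample at a fixed angular resolution. A nearest neighbor graph depends on much finer features of it.

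The work closest to ours is that of Avella Medina, Davis and Samorodnitsky \cite{ADS}, who apply spectral clustering to the $k$-nearest neighbor ($k$-NN) graph of the extremal angles. For $n$ unstandardized observations from a bivariate linear factor model, of which about $N$ are extreme, they obtain consistency under regularity conditions when $C\log n<k=o(N)$ \cite[Theorem 5.6 and Corollary 5.7]{ADS}. In their data analysis the method is applied to ranks \cite[Section 6.3]{ADS}. We ask how much of the range of $k$ survives this step.

We show that its lower end moves from a logarithm to a power of $N$, and that the power depends on the arithmetic of the loadings. If an atom of the standardized angular measure has slope $\theta$, the number of neighbors needed to hold its cluster together is of the order of
\begin{equation}\label{e:K}
K_N(\theta)=\max_{r,q\in\bbN}\Bigl(\frac{q}{\sqrt N}+|q\theta-r|\Bigr)^{-1}.
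\end{equation}
Our lower and upper bounds (Theorem \ref{t:main}) match without logarithmic factors. They hold for every tail index, for the symmetric and the mutual graph, and for any rule for breaking ties.

The mechanism is the following. The slope of a standardized observation is a ratio of two ranks, and a cluster has angular width about $N^{-1/2}$. A fraction $r/q$ inside the cluster is the exact slope of about $\sqrt N/q$ extremes, and no other ratio of ranks comes closer to it than about $1/(qN)$. Unless $k$ is of order $\sqrt N/q$ or more, no edge crosses this gap. By Dirichlet's theorem every cluster contains a harmful fraction. Most of our work goes into showing that there is no worse obstruction.

For independent points from a regular density, the connectivity of $k$-NN graphs is governed by logarithmic values of $k$ \cite{BBSW,MHL}, although the mutual graph may need more when the density varies sharply \cite{CDKL}. The concentration of ratios of random integers at simple fractions has been observed in other contexts \cite{TPDR}. We are not aware of earlier results on the components of nearest neighbor graphs of rank-standardized extremes.

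Section \ref{s:back} recalls the rank standardization, and Section \ref{s:alg} describes the graphs and the algorithm. Section \ref{s:lfm} introduces the model and relates its extreme ranks to a random walk. Section \ref{s:main} contains the main results, and Section \ref{s:ex} illustrates them. Section \ref{s:disc} discusses their scope. The longer proofs are in the Appendix.

\section{Background on regular variation and ranks}\label{s:back}

Let $\mathbf X=(X_1,X_2)^\top$ have continuous marginal distribution functions $F_1,F_2$, and put $Y_l=1/(1-F_l(X_l))$. The \emph{standardized angular measure} $\Gamma$ is the weak limit, as $x\to\infty$, of the law of $\mathbf Y/\|\mathbf Y\|$ given $\|\mathbf Y\|>x$. The norm is Euclidean.

For independent copies $\mathbf X_1,\dots,\mathbf X_n$, let $R_{il}=\#\{i':X_{i'l}\ge X_{il}\}$ be the ranks counted from the top, and write $\mathbf R_i=(R_{i1},R_{i2})$. As in \cite{JW}, the empirical counterpart of $\mathbf Y_i$ is $\widehat{\mathbf Y}_i=(n/R_{i1},n/R_{i2})$. For $y\in\bbN^2=\{1,2,\dots\}^2$ define
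\[
\sigma(y)=y_1/y_2,\qquad \varrho(y)=(y_1^{-2}+y_2^{-2})^{-1/2}=y_2\bigl(1+\sigma(y)^{-2}\bigr)^{-1/2}.
\]
Then $\widehat{\mathbf Y}_i$ has polar angle $\arctan\sigma(\mathbf R_i)$ and norm $n/\varrho(\mathbf R_i)$. We call $\sigma(y)$ the \emph{slope} of $y$ and $y_2$ its \emph{height}.

We write w.h.p.\ for ``with probability tending to one''. Unless indicated otherwise, the constants $c,C>0$ depend only on the model, and they may differ between occurrences.

\section{Spectral clustering of rank-standardized extremes}\label{s:alg}

\subsection{The extremal graphs}
Fix deterministic sequences $N=N_n\to\infty$, $k=k_n\ge1$ and $0\le\ell=\ell_n=o(\sqrt N)$. The extremal sample is
\[
\cV_n=\{i:\ n/N<\|\widehat{\mathbf Y}_i\|\le n/\ell\}=\{i:\ \ell\le\varrho(\mathbf R_i)<N\}.
\]
The usual choice is $\ell=0$, and our lower bounds include it. For exact recovery we let $\ell\to\infty$, as slowly as one wishes. This removes the very largest observations, whose ranks are bounded and whose angles therefore do not approach the atoms.

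Each $i\in\cV_n$ selects the $k$ other vertices whose angular parts are closest to $\widehat{\mathbf Y}_i/\|\widehat{\mathbf Y}_i\|$. Ties are broken by an arbitrary rule, which may depend on the data. The \emph{symmetric} $k$-NN graph joins two vertices if at least one selects the other, and the \emph{mutual} graph joins them if both do.

\subsection{The algorithm}
Give the edges positive weights. Let $W$ be the weight matrix, $D$ the diagonal matrix of degrees, and $L=I-D^{-1/2}WD^{-1/2}$. To find $p$ clusters, the algorithm of \cite{NJW} used in \cite{ADS} forms a matrix whose columns are orthonormal eigenvectors for the $p$ smallest eigenvalues of $L$. It scales the rows to unit length, finds $p$ centers that minimize the within-cluster sum of squares, and assigns each row to the first of its nearest centers.

The kernel of $L$ is spanned by the vectors $D^{1/2}\mathbf 1_{\mathcal C}$, where $\mathcal C$ runs over the connected components \cite{vL}. If there are exactly $p$ components, the algorithm returns them. If there are more, its first step has no unique answer.

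\section{Linear factor model and the ranks of the extremes}\label{s:lfm}

Let $\mathbf X=A\mathbf Z$, where $A=[a_{lj}]$ is a $2\times p$ matrix with positive entries, $p\ge2$, and no two columns are proportional. The factors $Z_1,\dots,Z_p$ are iid and nonnegative, with a density satisfying
\begin{equation}\label{e:dens}
f(z)=c_0\alpha z^{-\alpha-1}\bigl(1+O(z^{-(\alpha\wedge1)/4})\bigr),\qquad z\to\infty,
\end{equation}
for some $\alpha,c_0>0$. Pareto, Fr\'echet and positive stable factors are examples. With $u_n=(n/N)^{1/\alpha}$, we assume throughout that
\begin{equation}\label{e:range}
N^2\,\bbE\min(Z_1/u_n,1)\to0.
\end{equation}
This means $N=o(n^{1/3})$ if $\alpha<1$, $N^3\log n=o(n)$ if $\alpha=1$, and $N=o(n^{1/(2\alpha+1)})$ if $\alpha>1$. The range considered in \cite{ADS} is $N=o(n^{1/(\alpha+3)})$. Ours contains it for $\alpha\le2$ and is smaller for $\alpha>2$.

Put $\tilde a_{lj}=a_{lj}^\alpha/\sum_m a_{lm}^\alpha$. The measure $\Gamma$ has an atom $\mathbf c_j$ in the direction of $(\tilde a_{1j},\tilde a_{2j})$, with mass $\pi_j$ proportional to the length of this vector. The slopes
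\[
\theta_j=\tilde a_{2j}/\tilde a_{1j},\qquad j=1,\dots,p,
\]
are distinct. The $j$th \emph{cluster} $\cV_n^{(j)}$ consists of the $i\in\cV_n$ whose largest factor is $Z_{ij}$.

We first describe the extreme ranks exactly. Let $\Pi_1,\dots,\Pi_p$ be independent Poisson processes of rate one, and set
\begin{equation}\label{e:R}
R^{(j)}_l(t)=\sum_{m=1}^p\Pi_m\bigl((a_{lm}/a_{lj})^\alpha t\bigr),\qquad l=1,2.
\end{equation}
Let $\cS_j\subset\bbN^2$ be the set of values of $R^{(j)}=(R_1^{(j)},R_2^{(j)})$ at the arrival times of $\Pi_j$.

\begin{proposition}\label{p:poisson}
For each $n$ the sample can be coupled with $\Pi_1,\dots,\Pi_p$ so that w.h.p.
\[
\{\mathbf R_i:i\in\cV_n^{(j)}\}=\{y\in\cS_j:\ \ell\le\varrho(y)<N\},\qquad j=1,\dots,p.
\]
\end{proposition}

\begin{proof}
Condition \eqref{e:range} implies $N^2u_n^{-(\alpha\wedge1)}\to0$ and $N^3/n\to0$. Put $t_{ij}=c_0nZ_{ij}^{-\alpha}$, and call $Z_{ij}$ \emph{large} if $t_{ij}\le MN$, where $M$ is a constant chosen below. On $(0,MN]$ the density of $t_{ij}$ is $n^{-1}(1+O(u_n^{-(\alpha\wedge1)/4}))$. The point process formed there by $t_{1j},\dots,t_{nj}$ is within total variation distance $O(N^2/n)$ of the Poisson process with the same mean measure. The squared Hellinger distance between two Poisson laws is at most the squared $L^2$ distance between the square roots of their intensities \cite{Reiss}. For our intensity and the intensity one, this is $O(Nu_n^{-(\alpha\wedge1)/2})=o(1)$. We may therefore assume that these point processes coincide with the $\Pi_j$ on $(0,MN]$. With probability $1-O(N^2/n)$ no observation has two large factors.

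Let $Z_{ij}$ and $Z_{i'j'}$ be large, with $i\ne i'$ and $a_{lj}Z_{ij}<a_{lj'}Z_{i'j'}$. If nevertheless $X_{il}\ge X_{i'l}$, then
\[
a_{lj}Z_{ij}<a_{lj'}Z_{i'j'}\le a_{lj}Z_{ij}+C\zeta,\qquad \zeta=\sum_{m\ne j}Z_{im}.
\]
Given the $i$th factor vector, this has probability at most $C(N/n)\min(\zeta/u_n,1)$. As $\zeta$ is independent of $Z_{ij}$, the expected number of such reversals tends to zero by \eqref{e:range}.

An observation without a large factor has both coordinates at most $CM^{-1/\alpha}u_n$. One with $t_{ij}\le4N$ has both coordinates at least $cu_n$. Here $c$ and $C$ do not depend on $M$. For $M$ large enough it follows that w.h.p.\ $\mathbf R_i=R^{(j)}(t_{ij})$ whenever $t_{ij}\le4N$. All other observations, and all other points of the sets $\cS_j$, have both ranks above $\min_m\Pi_m(4N)$. This exceeds $2N$ w.h.p., and then they have $\varrho>N$.
\end{proof}

From now on we work with the sets $\cS_j$ and identify vertices with their rank vectors. Each $\cS_j$ is a sequence that increases in both coordinates, and the $j$th cluster is a run of consecutive terms of it. By the law of large numbers, the slopes along $\cS_j$ converge a.s.\ to $\theta_j$. Likewise $|\cV_n|/N$ tends to a positive constant, $|\cV_n^{(j)}|/|\cV_n|\to\pi_j$, and for large $n$ all vertices have height at most $CN$.

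We now fix $j$ and drop it from the notation. Put $\gamma_{lm}=(a_{lm}/a_{lj})^\alpha$ and $\lambda_l=\sum_m\gamma_{lm}>1$, so that $\theta=\lambda_1/\lambda_2$. Note that $\gamma_{1j}=\gamma_{2j}=1$, while $\gamma_{1m}\ne\gamma_{2m}$ for $m\ne j$.

\begin{lemma}\label{l:basic}
Let $T\ge1$.
\begin{enumerate}
\item[(i)] For all $b,x\ge1$, the probability that some $y\in\cS$ with $y_2\le2T$ has $|y_1-\theta y_2|\ge x\sqrt T$ is at most $C_bx^{-b}$.
\item[(ii)] Almost surely, all but finitely many $y\in\cS$ satisfy $|\sigma(y)-\theta|\le y_2^{-1/2}\log y_2$ and are within distance $\log^2y_2$ of their predecessor.
\item[(iii)] For $\Lambda\ge2$, with probability at least $1-Ce^{-c\sqrt{\log\Lambda}}$ there are $y,z\in\cS$ with heights in $[T,\Lambda T]$ such that $\sigma(y)>\theta+y_2^{-1/2}$ and $\sigma(z)<\theta-z_2^{-1/2}$.
\end{enumerate}
\end{lemma}

The sequence $\cS$ does not have independent steps, because the two coordinates in \eqref{e:R} run through the same Poisson processes at different speeds. Locally, however, it can be compared with a random walk. Let $P_0,P_1,P_2$ be independent Poisson processes with rates $1,\lambda_1-1,\lambda_2-1$. Let $\cR$ be the set of values of $V=(P_0+P_1,P_0+P_2)$ at time zero and at the arrivals of $P_0$. This is the range of a random walk whose step distribution has support $\bbN^2$. Write $G(y)=\bbP(y\in\cR)$. The next lemma records a renewal estimate of the type found in \cite{Doney} and a form of Khas'minskii's lemma.

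\begin{lemma}\label{l:walk}
\begin{enumerate}
\item[(i)] There is a centered normal density $\varphi$ such that, as $y_2\to\infty$ and uniformly in $y_1$,
\[
\sqrt{y_2}\,G(y)=\lambda_2^{-1}\varphi\bigl((y_1-\theta y_2)/\sqrt{y_2}\bigr)+o(1).
\]
In particular $G(y)\le C(1+y_2)^{-1/2}$ for $y_2\ge0$, and $G(y)\ge c_b\,y_2^{-1/2}$ for $y\in\bbN^2$ with $|y_1-\theta y_2|\le b\sqrt{y_2}$.
\item[(ii)] If $\bbE|(x+\cR)\cap B|\le a$ for all $x\in B$, then $\bbP(|(x+\cR)\cap B|>t)\le Ce^{-ct/a}$ for all $x\in\bbZ^2$ and $t>0$. The same holds with $x-\cR$ in place of $x+\cR$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:compare}
There is $\eta\in(0,1/8)$ with the following property. Let $T\ge1$ and $\mathcal H_T=\{y\in\bbZ^2:|y_2-T|\le3\eta T\}$. For every family $\mathcal E$ of subsets of $\mathcal H_T$ and for either choice of sign,
\[
\bbP(\cS\cap\mathcal H_T\in\mathcal E)\le C\sup_{x\in\bbZ^2}\bbP\bigl((x\pm\cR)\cap\mathcal H_T\in\mathcal E\bigr)^{1/2}+Ce^{-cT}.
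\]
\end{lemma}

We will apply this comparison to the \emph{windows}
\[
\cW_T=\{y\in\bbN^2:\ T<y_2\le(1+\eta)T,\ \ell\le\varrho(y)<N\},
\]
where $T$ runs over the powers of $1+\eta$. All sums over $T$ are taken over these powers.

\section{Asymptotic analysis of the components of the rank-based $k$-NN graph}\label{s:main}

The argument has two parts. We first show that a good rational approximation of $\theta$ cuts the graph. We then bound the number of vertices that can lie next to any gap in a cluster.

Call $v=(r,q)\in\bbN^2$ \emph{primitive} if $r$ and $q$ are coprime, and put
\[
|v|_T=q/\sqrt T+|q\theta-r|,\qquad \cL_m=\{y\in\bbZ^2:qy_1-ry_2=m\}.
\]
Thus $1/K_N(\theta)$ is the minimum of $|v|_N$ over primitive $v$. For such $v$, each line $\cL_m$ with $m\in\bbZ$ is a translate of $\bbZ v$, and
\begin{equation}\label{e:offset}
\sigma(y)-\sigma(v)=\frac{m}{qy_2},\qquad y\in\cL_m\cap\bbN^2.
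\end{equation}

\begin{lemma}\label{l:lines}
Let $T\to\infty$, and let $v=(r,q)$ be primitive with $|\sigma(v)-\theta|\le T^{-1/2}$ and $kq=o(\sqrt T)$. There is $H=o(T)$ such that, uniformly over integers $|m|\le qT^{1/4}$, w.h.p.\ $\cR\cap\cL_m$ has more than $k$ points of height at most $2H$.
\end{lemma}

\begin{proposition}\label{p:cut}
Let $v=v_n=(r,q)$ be primitive, and put $T_*=(q/|v|_N)^2$. Suppose that $k|v|_N\to0$ and $\ell=o(T_*)$. Divide the vertices into three sets according to whether their slope is smaller than, equal to, or larger than $r/q$. Then w.h.p.\ each set contains more than $k$ vertices of cluster $j$, and no edge joins two of the sets.
\end{proposition}

\begin{proof}
We have $kq=o(\sqrt{T_*})$, so $T_*\to\infty$, and
\begin{equation}\label{e:Tstar}
T_*^{-1/2}=N^{-1/2}+|\sigma(v)-\theta|.
\end{equation}
Fix a large $\Lambda$. Call $y$ \emph{close} if $|y_1-\sigma(v)y_2|\le T_*^{1/5}$. We begin by locating the last close vertex $y^*$ of cluster $j$.

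By Lemma \ref{l:basic}(iii), outside an event of probability $Ce^{-c\sqrt{\log\Lambda}}$, the set $\cS$ has points with heights in $[T_*/\Lambda,T_*]$ and slopes on both sides of $\sigma(v)$. By Lemma \ref{l:basic}(ii), w.h.p.\ a close point lies between them. It is a vertex because $\ell=o(T_*)$ and $T_*\le N$.

If $N\le4T_*$, then w.h.p.\ no vertex has height above $\Lambda T_*$. Otherwise \eqref{e:Tstar} gives $|\sigma(v)-\theta|\ge T_*^{-1/2}/2$. We then apply Lemma \ref{l:basic}(i) with $T=2^i\Lambda T_*$, $i\ge0$. In both cases, outside an event of probability $C/\Lambda+o(1)$,
\begin{equation}\label{e:late}
|\sigma(y)-\sigma(v)|\ge T_*^{-1/2}/4\quad\text{for all vertices $y\in\cS$ with $y_2>\Lambda T_*$.}
\end{equation}
Such vertices are not close. Hence $y^*$ exists and $T_*/\Lambda\le y_2^*\le\Lambda T_*$.

These heights are covered by a number of windows that depends only on $\Lambda$. For the reversed walk $x-\cR$, the highest close point in a given window is reached at a stopping time. Seen from that point, the lines $\cL_{-1},\cL_0,\cL_1$ become lines $\cL_m$ with $|m|\le qT_*^{1/5}+1$. We apply the strong Markov property and Lemma \ref{l:lines} with $T=T_*$, and then Lemma \ref{l:compare} with the minus sign. Outside a further event of probability $o(1)$, each of the three lines contains more than $k$ points of $\cS$ with heights in $[y_2^*-2H,y_2^*]$. These points are vertices. Put $g=1/(qy_2^*)$. By \eqref{e:offset}, the three groups have slopes
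\begin{equation}\label{e:groups}
\sigma(v)-(1+o(1))g,\qquad\sigma(v),\qquad\sigma(v)+(1+o(1))g.
\end{equation}

Next, no vertex satisfies $0<|\sigma(y)-\sigma(v)|<g$. For $y\in\cS$ with $y_2\le y_2^*$ this is \eqref{e:offset}. A vertex of $\cS$ with $y_2^*<y_2\le\Lambda T_*$ is not close, so $|\sigma(y)-\sigma(v)|\ge T_*^{-4/5}/\Lambda>g$. Higher vertices of $\cS$ are covered by \eqref{e:late}. The slopes of the other clusters do not accumulate at $\theta$, so for large $n$ one of them can be within $g$ of $\sigma(v)$ only if it equals $\theta$. In that case $\theta$ is rational, and $|v|_N\to0$ forces $\sigma(v)=\theta$.

A vertex of slope $\sigma(v)$ has at least $k$ others at distance zero, so it selects only such vertices. A vertex of slope at least $\sigma(v)+g$ is strictly closer in angle to every member of the third group in \eqref{e:groups} than to any vertex of slope at most $\sigma(v)$. It therefore selects only vertices of slope larger than $\sigma(v)$. The other side is symmetric. Letting $n\to\infty$ and then $\Lambda\to\infty$ completes the proof.
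\end{proof}

The second part is the following bound, which is uniform over all gaps.

\begin{proposition}\label{p:gaps}
Suppose that $\ell\to\infty$. For consecutive distinct slopes $s_-<s_+$ of cluster $j$, put $\delta=s_+-s_-$ and count the vertices of the cluster with slopes in $[s_--2\delta,s_++2\delta]$. The largest of these counts is $O_P(K_N(\theta_j))$.
\end{proposition}

We can now state the main result. Put $K=\max_{j\le p}K_N(\theta_j)$.

\begin{theorem}\label{t:main}
Assume \eqref{e:dens} and \eqref{e:range}. The following statements hold for both the symmetric and the mutual $k$-NN graph.
\begin{enumerate}
\item[(i)] If $k/K\to0$, then w.h.p.\ some cluster meets at least three connected components.
\item[(ii)] If $k/K\to\infty$, $k=o(N)$ and $\ell\to\infty$, then w.h.p.\ the connected components are exactly the $p$ clusters.
\item[(iii)] If $kK/\sqrt N\to0$, then the largest connected component has $o_P(N)$ vertices.
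\end{enumerate}
\end{theorem}

The size of $K$ follows from classical facts. Dirichlet's theorem states that for real $s$ and $Q\ge1$ there are coprime integers $r,q$ with $1\le q\le Q$ and $|qs-r|\le1/Q$. The irrationality exponent $\mu(\theta)$ of an irrational $\theta$ is the supremum of the $\mu$ for which $|\theta-r/q|\le q^{-\mu}$ has infinitely many solutions. It equals $2$ for almost every $\theta$, and for every algebraic irrational \cite{Roth}.

\begin{lemma}\label{l:arith}
For every $\theta>0$ and all large $N$, we have $N^{1/4}/2\le K_N(\theta)\le N^{1/2}$. If $\theta=r/q$ in lowest terms, then $K_N(\theta)=\sqrt N/q$ for large $N$. If $\inf_{r,q}q|q\theta-r|>0$, then $K_N(\theta)=O(N^{1/4})$. For irrational $\theta$,
\[
\limsup_{N\to\infty}\frac{\log K_N(\theta)}{\log N}=\frac12-\frac1{2\mu(\theta)}.
\]
\end{lemma}

\begin{proof}
The lower bound is Dirichlet's theorem with $Q=N^{1/4}$, and the upper bound holds because $q\ge1$. If $\theta=r/q$, every $v$ of another slope has $|v|_N\ge1/q$. If $|q\theta-r|\ge cq^{1-\mu}$ for all $r,q$, then distinguishing whether $q$ exceeds $N^{1/(2\mu)}$ gives $K_N\le CN^{1/2-1/(2\mu)}$. If $|q\theta-r|\le q^{1-\mu}$, then $K_N\ge N^{1/2-1/(2\mu)}/2$ at $N=q^{2\mu}$.
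\end{proof}

Each $\theta_j$ is a smooth function of $a_{2j}$ with positive derivative. Hence, for Lebesgue almost every $A$, all the slopes have irrationality exponent $2$. This gives the following.

\begin{corollary}\label{c:quarter}
For every $A$, if $k=o(N^{1/4})$, then w.h.p.\ the graph splits a cluster. For almost every $A$ and every $\epsilon>0$, the largest component has $o_P(N)$ vertices if $k\le N^{1/4-\epsilon}$, whereas w.h.p.\ the components are the clusters if $N^{1/4+\epsilon}\le k=o(N)$ and $\ell\to\infty$.
\end{corollary}

Under (ii), spectral clustering returns the clusters w.h.p., so their mean angular parts and relative sizes estimate $\mathbf c_j$ and $\pi_j$ consistently. Under (iii), the dimension of the kernel of $L$ tends to infinity in probability, and any orthonormal $p$-frame in it is a valid result of the first step of the algorithm. For a typical frame the output says nothing about the clusters.

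\begin{corollary}\label{c:guess}
In case (iii), run the algorithm on the symmetric graph with a uniformly distributed orthonormal $p$-frame in the kernel of $L$. Then every returned set $\widehat{\mathcal C}$ satisfies
\[
|\widehat{\mathcal C}\cap\cV_n^{(j)}|=\pi_j|\widehat{\mathcal C}|+o_P(N),\qquad j=1,\dots,p.
\]
In particular, the mean angular part of every returned set of size of order $N$ converges in probability to the same point $\sum_j\pi_j\mathbf c_j$.
\end{corollary}

\section{An illustration}\label{s:ex}

Take two Fr\'echet factors of index $\alpha$ and, for $0<x<1$,
\[
A=\begin{pmatrix}1&1\\x^{1/\alpha}&(2-x)^{1/\alpha}\end{pmatrix}.
\]
Then $\theta_1=x$ and $\theta_2=2-x$, so $K=K_N(x)$ for large $N$. For $x=2/5$ the threshold is of order $N^{1/2}$. For the nearby value $x=\sqrt2-1$ it is of order $N^{1/4}$, and so is $\sqrt N/K$. In this second model the graph passes, at the single scale $k\asymp N^{1/4}$, from having no large component to having exactly the two correct ones. Since $\mu(x)$ takes every value in $[2,\infty]$ on every interval, each number in $[1/4,1/2]$ is the upper growth exponent of $K$ for a dense set of $x$.

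The choice $k\asymp N/\log N$ made in the simulations of \cite{ADS} lies above the threshold for every $A$. Theorem \ref{t:main}(ii) thus supports it for bivariate ranks, while Theorem \ref{t:main}(i) excludes $k\asymp\log N$.

\section{Discussion}\label{s:disc}

The logarithmic range of $k$ obtained in \cite{ADS} does not extend to rank-standardized data for any of the loading matrices considered here. A choice of $k$ that is to work for all of them cannot be $o(\sqrt N)$, and any choice with $\sqrt N\ll k\ll N$ does work after trimming.

Several cases remain open. We have not studied the window $k\asymp K$, nor the sizes of the pieces when $\sqrt N/K\lesssim k\ll K$. Beyond the range \eqref{e:range}, the smaller factors begin to alter the extreme ranks, and Proposition \ref{p:poisson} is no longer available. Our proofs also use positive loadings and two dimensions. Finally, \eqref{e:offset} suggests adding independent uniform noise to the ranks before building the graph, and it would be useful to know whether this restores a logarithmic threshold.

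\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{l:basic}}
The process $\xi(t)=R_1(t)-\theta R_2(t)$ is a linear combination of $2p$ compensated Poisson processes.

(i) We may take $x\ge4$. Outside an event of probability $e^{-cx}$ we have $\Pi_j(xT)>2T$, and then every $y\in\cS$ with $y_2\le2T$ equals $R(t)$ for some $t\le xT$. Doob's inequality gives $\bbE\sup_{t\le xT}|\xi(t)|^{2b}\le C_b(xT)^b$, and Markov's inequality gives the claim.

(ii) Use the Borel--Cantelli lemma. For the first statement apply (i) along the powers of $2$. For the second, note that the steps of $\cS$ are identically distributed with exponential tails, and that the $i$th point has height at least $i$.

(iii) We may assume that $b=\lfloor\sqrt{\log\Lambda}\rfloor$ is large. Put $t_i=Te^{bi}$ for $1\le i<b$. The variables $\xi(t_i)-\xi(e^{-b/2}t_i)$ depend on disjoint stretches of the Poisson processes, so they are independent. Since $\gamma_{1m}\ne\gamma_{2m}$ for $m\ne j$, the ratio $\xi(t)/\sqrt t$ has a nondegenerate normal limit. Hence, for any fixed $C_0$, with probability at least $1-(1-c)^{b-1}$ one of these variables exceeds $C_0\sqrt{t_i}$.

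By Chebyshev's inequality, outside an event of probability $Cbe^{-b/2}$, the following hold for all $i$: $|\xi(e^{-b/2}t_i)|\le\sqrt{t_i}$; $t_i\le R_2(t_i)\le2\lambda_2t_i$; and the first point of $\cS$ after time $t_i$ is within $\sqrt{t_i}$ of $R(t_i)$. For $C_0$ large enough, that point serves as $y$. The point $z$ is found in the same way. \qed

\subsection*{Proof of Lemma \ref{l:walk}}
(i) For $y_2\ge1$, we have $y\in\cR$ exactly when the $y_2$th arrival of $P_0+P_2$ belongs to $P_0$ and $V_1=y_1$ at that time. The first event has probability $1/\lambda_2$. Given it, the value of $V_1$ is a sum of $y_2-1$ iid variables and one more independent variable with a fixed law. Each of the iid variables is the sum of a Bernoulli variable of mean $1/\lambda_2$ and an independent geometric variable of mean $(\lambda_1-1)/\lambda_2$. It has mean $\theta$, finite variance and span one, so the lattice local limit theorem gives the asymptotic formula. The two bounds follow because $0<G\le1$ on $\bbN^2$.

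(ii) We may assume $B\ne\emptyset$, so that $a\ge1$. After any visit to $B$, the probability of $\lceil2a\rceil$ further visits is at most $1/2$. Iterate this using the strong Markov property. \qed

\subsection*{Proof of Lemma \ref{l:compare}}
Put $t_\pm=(1\pm4\eta)T/\lambda_2$ and $I_{lm}=(\gamma_{lm}t_-,\gamma_{lm}t_+]$. Choose $\eta$ so small that $I_{1m}$ and $I_{2m}$ are at distance at least $cT$ for all $m\ne j$. Let $\mathcal F$ be generated by the points of $\Pi_m$ in $I_{1m}\cup I_{2m}$, $m=1,\dots,p$. On $[0,t_+-t_-]$ the process $R(t_-+\cdot)-R(t_-)$ is $\mathcal F$-measurable and has the law of $V$. Continue it with independent randomness, which we add to $\mathcal F$, and let $\cR$ be the resulting range.

Given $\mathcal F$, the vector $R(t_-)$ is a sum of independent terms. One of them is $\Pi_j(t_-)(1,1)$. Another is $(1,0)$ or $(0,1)$ times the number of points of $\Pi_m$ between $I_{1m}$ and $I_{2m}$, for some fixed $m\ne j$. Both counts are Poisson with mean at least $cT$, and the two directions are linearly independent. Hence
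\begin{equation}\label{e:flat}
\bbP(R(t_-)=x\mid\mathcal F)\le C/T\qquad\text{for all }x.
\end{equation}
Outside an event of probability $Ce^{-cT}$, the point $R(t_-)$ lies below $\mathcal H_T$ and $R(t_+)$ lies above it. Then $\cS\cap\mathcal H_T=(R(t_-)+\cR)\cap\mathcal H_T$. Let $\epsilon$ be the supremum of the probabilities on the right side of the lemma. For $b\ge1$, use \eqref{e:flat} for the $O(b^2T)$ points $x$ within $b\sqrt T$ of $\bbE R(t_-)$, and Chebyshev's inequality for the rest. This gives
\[
\bbP(\cS\cap\mathcal H_T\in\mathcal E)\le Cb^2\epsilon+Cb^{-2}+Ce^{-cT}.
\]
Optimizing over $b$ proves the claim for the plus sign.

For the minus sign, reverse time on $(t_-,t_+]$. At an arrival $t$ of $\Pi_j$ we have $R(t)=R(t_+)+(1,1)-(R(t_+)-R(t-))$, and the reversed increments again have the law of $V$. Since \eqref{e:flat} holds for $R(t_+)$ as well, the same argument applies. \qed

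\subsection*{Proof of Lemma \ref{l:lines}}
Choose $H$ with $\max(k^2q^2,\sqrt T)=o(H)$ and $H=o(T)$. The heights on $\cL_m$ form an arithmetic progression of difference $q$. For $y\in\cL_m$ with $0\le y_2\le H$,
\[
y_1-\theta y_2=m/q+(\sigma(v)-\theta)y_2=o(\sqrt H).
\]
Let $G_m$ be the sum of $G(y)$ over these points. The heights below $\epsilon H$ contribute $O(1+\sqrt{\epsilon H}/q)$, and $\sqrt H/q\to\infty$. So Lemma \ref{l:walk}(i) gives $G_m\sim2\lambda_2^{-1}\varphi(0)\sqrt H/q$, uniformly in $m$. By the strong Markov property, the probability of visiting $\cL_m$ by height $H$ is at least $G_m/G_0$, which tends to one.

The later visits are separated by vectors $\tau_1v,\tau_2v,\dots$, with $\tau_i$ iid in $\bbN\cup\{\infty\}$. Decomposing according to the last visit gives $\sum_{i'=0}^iG(i'v)\bbP(\tau_1>i-i')=1$. By Lemma \ref{l:walk}(i),
\[
\bbP(\tau_1>i)\le\Bigl(\sum_{i'=0}^iG(i'v)\Bigr)^{-1}\le C\sqrt{q/i},\qquad1\le i\le H/q.
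\]
Therefore $\bbP(\tau_1+\dots+\tau_k>H/q)\le(kq/H)\,\bbE\min(\tau_1,H/q)\le Ckq/\sqrt H\to0$. \qed

\subsection*{Proof of Proposition \ref{p:gaps}}

\emph{Step 1: a gap next to a high vertex is short.} Write $I=[s_--2\delta,s_++2\delta]$. We claim that a.s., for large $n$, every gap and every vertex $y\in\cS$ with $\sigma(y)\in I$ satisfy
\begin{equation}\label{e:short}
\delta\le y_2^{-0.95}.
\end{equation}
Apply Lemma \ref{l:basic}(iii) between consecutive terms of the sequence $\exp(1.01^i)$ and use the Borel--Cantelli lemma. Almost surely, for all large $t$, there are two points of $\cS$ with heights in $(t,t^{1.04}]$, one of slope above $\theta+t^{-0.52}$ and one of slope below $\theta-t^{-0.52}$.

Consider the last step within the cluster that jumps over the gap, and let $t\ge\ell$ be the height at which it ends. Lemma \ref{l:basic}(ii) gives $\delta\le Ct^{-1}\log^2t$. Suppose that $y_2>t^{1.05}$. By the same lemma, the gap lies within $Ct^{-0.525}\log t$ of $\theta$. The two points above are then on opposite sides of it. They come after our step and before $y$, so they are vertices, which contradicts the choice of the step. Hence $y_2\le t^{1.05}$, and \eqref{e:short} follows.

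\smallskip
\emph{Step 2: reduction to dyadic intervals.} Fix a window with $T\ge N^{1/4}$. Let $J$ be a closed dyadic interval with midpoint $s$ and length $w/T$. Call $J$ \emph{admissible} if
\[
T^{-2/5}\le w\le T^{1/15},\qquad|s-\theta|\le T^{-2/5},
\]
and \emph{narrow} if in addition $w<2T^{-2/5}$. Call $J$ \emph{void} if no point of $\cS\cap\cW_T$ has its slope in $J$. Put
\[
B=\{y\in\cW_T:|\sigma(y)-s|\le20w/T\}.
\]
Let $\nu_J=|\cS\cap B|$ if $J$ is narrow or void, and $\nu_J=0$ otherwise. Let $M_T$ be the maximum of $\nu_J$ over the admissible $J$.

A gap $(s_-,s_+)$ contains a closed dyadic interval $J$ of length at least $\delta/6$. It is void in every window, and the corresponding $B$ contains all points of $\cW_T$ with slopes in $I$. Suppose that $\cS$ has such a point. By \eqref{e:short} and Lemma \ref{l:basic}(ii), $w\le T^{1/15}$ and $|s-\theta|\le T^{-2/5}/2$. If $w<T^{-2/5}$, replace $J$ by its narrow dyadic ancestor, which enlarges $B$. In either case at most $M_T$ points of $\cS\cap\cW_T$ have slopes in $I$. The points of $\cS$ have distinct heights, so all the counts in the proposition are eventually bounded by
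\begin{equation}\label{e:total}
2N^{1/4}+\sum_{N^{1/4}\le T\le CN}M_T.
\end{equation}
It remains to show that \eqref{e:total} has expectation $O(K_N(\theta))$.

\smallskip
\emph{Step 3: a tail bound for one admissible interval.} Put $\kappa=\max(4,4/\theta)$. If $w\le1$, Dirichlet's theorem provides a primitive $v=(r,q)$, which we fix for each $J$, such that
\[
q\le\kappa/w,\qquad q\Delta\le w/\kappa,\qquad\text{where }\Delta=|s-\sigma(v)|.
\]
Define $h=\min(T,w/\Delta)$ and $\beta=\sqrt h/q$. Up to constants, $h$ is the largest range of heights over which a line parallel to $v$ stays in $B$. For large $T$,
\begin{equation}\label{e:hq}
h\ge\kappa q,\qquad w\sqrt h\le\kappa\beta,\qquad\beta\ge\sqrt w\ge T^{-1/5}.
\end{equation}
If $w>1$, put $\beta=0$. With $\chi(s)=1+\sqrt T|s-\theta|$, we will prove that
\begin{equation}\label{e:tail}
\bbP(\nu_J>t)\le C\exp\Bigl(-\frac{ct}{\beta\chi(s)+T^{1/5}}\Bigr),\qquad t>0.
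\end{equation}
By Lemma \ref{l:compare}, and since $\nu_J\le T$, it is enough to split $B$ into a bounded number of parts and to prove such a bound for each part with $\cS$ replaced by one of the walks $x\pm\cR$, uniformly in $x$.

Put $\psi(y)=y_1-sy_2$. Then $|\psi|\le40w$ on $B$, and every $y\in\cW_T$ with $|\psi(y)|\le w/2$ has its slope in $J$.

Let $w\le1$, and consider the points of $B$ with heights in an interval of length $H\ge1$. Since $qy_1-ry_2=q\psi(y)+(qs-r)y_2$, they lie on at most $C+q\Delta H$ lines $\cL_m$. Along a line, $\psi$ changes by $q\Delta$ from one point to the next, so each line carries at most $1+C\min(H,h)/q$ of them. As $h\ge q$ and $h\Delta\le w$, their number is at most $C(1+\min(H,h)/q+wH)$. Now sum the bound $G(y)\le C(1+y_2)^{-1/2}$ over dyadic ranges of heights. For either walk started at one of these points, the expected number of them that it visits is at most
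\begin{equation}\label{e:green}
C(1+\beta+w\sqrt H).
\end{equation}
We distinguish three cases.

\emph{(a) $w\le1$, and $J$ is narrow or $h\ge T/\chi(s)^2$.} Here $w\sqrt T$ is at most $2T^{1/10}$ or at most $\kappa\beta\chi(s)$, respectively. So \eqref{e:tail} follows from \eqref{e:green} with $H=T$ and Lemma \ref{l:walk}(ii).

\emph{(b) $w\le1$, $J$ is not narrow, and $h<T/\chi(s)^2$.} Now $h\Delta=w$ and $\sqrt h\,|s-\theta|\le1$. Let $B^+=\{y\in B:\psi(y)\psi(v)\le0\}$. We treat $B^+$ with the walk $x+\cR$. The rest of $B$ is treated in the same way with $x-\cR$ and $-v$.

To $y\in B^+$ assign the \emph{targets}
\[
y+iv,\qquad i_0<i\le i_0+h/(4q),\qquad i_0=\lceil|\psi(y)|/(q\Delta)\rceil.
\]
There are at least $h/(8q)$ of them. They satisfy $|\psi|\le q\Delta+h\Delta/4\le w/2$ and $iq\le41h$. Also $|ir-\theta iq|\le iq(\Delta+|s-\theta|)\le C\sqrt{iq}$. By Lemma \ref{l:walk}(i), the walk started at $y$ visits at least $c\beta$ targets on average, and at most $C(1+\beta)$ on average given that it visits one. It therefore visits a target with probability at least $p_0=c\min(1,\beta)$.

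Let $B'$ consist of the $y\in B^+$ all of whose targets lie in $\cW_T$. On $B$ and on the targets, $\varrho(y)=y_2(1+s^{-2})^{-1/2}+O(w)$. Hence the heights in $B^+\setminus B'$ lie in at most two intervals of length $Ch$. By \eqref{e:hq}, \eqref{e:green} and Lemma \ref{l:walk}(ii), the number of visits to $B^+\setminus B'$ has an exponential tail with scale $C(1+\beta)$.

Divide the visits to $B'$ into blocks. A block starts at the first visit $y$ not yet used and contains the visits up to height $y_2+41h$. Condition on the past at the start of a block. The size of the block then has an exponential tail with scale $C(1+\beta)$. Also, with probability at least $p_0$, a target is visited before the next block starts, in which case $J$ is not void. The probability that $J$ is void and there are more than $i$ blocks is thus at most $(1-p_0)^i$. By the exponential Markov inequality, the first $i$ blocks contain more than $Ci(1+\beta)$ visits with probability at most $e^{-i}$. So the count on the void event has an exponential tail with scale $C(1+\beta)/p_0$. By \eqref{e:hq} this is at most $C(\beta+T^{1/5})$.

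\emph{(c) $w>1$.} Put $h'=\lceil C_1w^2\rceil$ for a large constant $C_1$. Give each $y\in B$ a single target $z\in\bbZ^2$, with $z_2=y_2+h'$ and $|\psi(z)|\le1/2$. Then $z-y\in\bbN^2$ and $|z_1-y_1-\theta h'|\le41w+h'T^{-2/5}\le C\sqrt{h'}$, so $G(z-y)\ge c/w$. Repeat the argument of (b) with blocks of height $h'$. Each block has at most $h'+1$ visits, and there are $O(h')$ visits to points whose target is outside $\cW_T$. The resulting scale is $Cw^3\le CT^{1/5}$. This proves \eqref{e:tail}.

\smallskip
\emph{Step 4: summing over the intervals.} If $\nu_J>0$, some $y\in\cS$ with $y_2\le2T$ has $|y_1-\theta y_2|\ge(\chi(s)-2)\sqrt T$. Lemma \ref{l:basic}(i), \eqref{e:tail} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:moment}
\bbE\nu_J^{20}\le C(\beta+T^{1/5})^{20}\chi(s)^{-40}.
\end{equation}
There are $O(T)$ admissible intervals, so those with $\beta\le T^{1/5}$ contribute $O(T^5)$ to $\bbE M_T^{20}$.

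Group the remaining intervals by their vector $v$, and put
\[
\Phi_T(v)=\frac{\sqrt T}{q}\,\chi(\sigma(v))^{-2}\le\frac1{|v|_T}.
\]
Fix $v$, and note that $\sqrt T/q\ge\beta>1$. For all the intervals with $B\subset\cL_0$, the count $\nu_J$ is at most the single variable $|\cS\cap\cW_T\cap\cL_0|$. By Lemmas \ref{l:walk} and \ref{l:compare}, this variable has an exponential tail with scale $C\sqrt T/q$. As in \eqref{e:moment}, its twentieth moment is at most $C\Phi_T(v)^{20}$.

Among the other intervals, consider those with $2^i\le T/h<2^{i+1}$, where $i\ge0$. They have $\Delta\le2^{i+1}w/T$, so there are $O(2^i)$ of them of each length. A point $y\in B\setminus\cL_0$ satisfies
\[
1\le|qy_1-ry_2|\le2qT(\Delta+20w/T)\le C2^iqw.
\]
Together with $qw\le\kappa$, this leaves $O(1+i)$ possible lengths. Next, $h\ge\beta^2>T^{2/5}$ gives $2^i\le T^{3/5}$, so that $\sqrt T\Delta\le2^{i+1}T^{-1/2}\le2\cdot2^{i/6}$. Hence $\chi(\sigma(v))\le3\cdot2^{i/6}\chi(s)$. Since $\beta\le2^{-i/2}\sqrt T/q$, the right side of \eqref{e:moment} is at most $C2^{-10i/3}\Phi_T(v)^{20}$. Multiplying by $C(1+i)2^i$ and summing over $i$, we obtain
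\begin{equation}\label{e:MT}
\bbE M_T^{20}\le CT^5+C\sum_{v\text{ primitive}}\Phi_T(v)^{20}.
\end{equation}

\smallskip
\emph{Step 5: summing over fractions and windows.} Write $e(v)=|q\theta-r|$, and call a primitive $v$ \emph{resonant} if $qe(v)<1/4$. Every other primitive $v$ has $|v|_T\ge2(qe(v))^{1/2}T^{-1/4}\ge T^{-1/4}$. The number of primitive $v$ with $|v|_T\le t$ is at most $1+Ct^2\sqrt T$. Indeed, those that are consecutive in slope form with the origin triangles of area at least $1/2$ and with disjoint interiors, all inside a convex set of area $O(t^2\sqrt T)$. Summing over dyadic $t\ge T^{-1/4}$ shows that the nonresonant $v$ contribute $O(T^5)$ to \eqref{e:MT}. Therefore
\[
\bbE M_T\le CT^{1/4}+C\sum_{v\text{ resonant}}\Phi_T(v).
\]
For each $v$, two geometric series give
\[
\sum_{T\le CN}\Phi_T(v)\le C\min\bigl(\sqrt N/q,\,1/e(v)\bigr).
\]
Each of these minima is at most $2K_N(\theta)$. Let $v\ne v'$ be resonant with $q\le q'$. From $1\le|rq'-r'q|\le q'e(v)+qe(v')$ we get $q'e(v)>3/4$, and hence $q'>3q$ and $e(v)>3e(v')$. So the minima equal to $\sqrt N/q$ are dominated by a geometric series with largest term $2K_N(\theta)$, and the same is true of those equal to $1/e(v)$. The expectation of \eqref{e:total} is thus at most $CN^{1/4}+CK_N(\theta)$, which is $O(K_N(\theta))$ by Lemma \ref{l:arith}. \qed

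\subsection*{Proof of Theorem \ref{t:main}}
(i) Passing to subsequences, we may assume that $K=K_N(\theta_j)$ for a fixed $j$. Take a primitive $v$ with $|v|_N=1/K$. Then $k|v|_N\to0$ and $T_*\ge K^2\ge\sqrt N/4$, so Proposition \ref{p:cut} applies.

(ii) As $\ell\to\infty$, the slopes in cluster $j$ converge uniformly to $\theta_j$. Each cluster has more than $k$ vertices, so w.h.p.\ no vertex selects a vertex of another cluster. By Lemma \ref{l:basic}(iii), w.h.p.\ each cluster has at least two distinct slopes.

Let $s_-<s_+$ be consecutive slopes of a cluster. Consider the vertices whose angular distance from $s_-$ or from $s_+$ is at most the angular distance between $s_-$ and $s_+$. They belong to the same cluster and have slopes in $[s_--2\delta,s_++2\delta]$. By Proposition \ref{p:gaps}, w.h.p.\ there are at most $k$ of them, simultaneously for all gaps. All vertices with slope $s_-$ or $s_+$ then select one another, whatever the rule for ties. Hence each cluster is connected in both graphs.

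(iii) Fix $j$. The lattice $\{(q/\sqrt N,\,r-\theta q):r,q\in\bbZ\}$ has covolume $N^{-1/2}$, and for large $N$ its shortest nonzero vector has $\ell^1$ length $1/K_N(\theta)$. By Minkowski's second theorem, the product of its two successive minima is at most a constant times the covolume. So every point of the plane is within $CK/\sqrt N$ of the lattice. Choose $t$ with $K/\sqrt N=o(t)$ and $t=o(1/k)$. For fixed real $x$, take the lattice point nearest to $(t,tx)$ and divide $(r,q)$ by its greatest common divisor. This gives a primitive $v$ with
\[
\sqrt N(\sigma(v)-\theta)\to x,\qquad k|v|_N\to0.
\]
By \eqref{e:Tstar}, $T_*$ is of order $N$. Proposition \ref{p:cut} shows that w.h.p.\ the graph is cut at $\sigma(v)$.

Fix $\epsilon>0$. At most $2\epsilon N$ vertices of the cluster have height at most $2\epsilon N$. Call the others \emph{high}. The high vertices lie in at most $n_\epsilon$ windows, all with $\epsilon N\le T\le CN$, where $n_\epsilon$ does not depend on $n$. By Lemma \ref{l:basic}(i) there is an integer $x_\epsilon$ such that, with probability at least $1-\epsilon$, they all satisfy $\sqrt N|\sigma(y)-\theta|\le x_\epsilon-1$.

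For a large integer $b$, use the cuts with $x=i/b$, $|i|\le bx_\epsilon$. The high vertices in any one component then have slopes in one of $2bx_\epsilon$ deterministic intervals of length at most $2/(b\sqrt N)$. In a window, the sector over such an interval has at most $1+C\sqrt N/b$ lattice points at each height. By Lemma \ref{l:walk}(i), the expected number of visits of the walk to it is at most $CN/b$ for large $n$. By Lemmas \ref{l:walk}(ii) and \ref{l:compare}, the probability that some such sector contains more than $\epsilon N/n_\epsilon$ points of $\cS$ is at most
\[
Cbx_\epsilon n_\epsilon\exp(-cb\epsilon/n_\epsilon)+o(1).
\]
The first term is below $\epsilon$ for large $b$. With probability at least $1-2\epsilon-o(1)$, every component therefore has at most $3\epsilon N$ vertices in cluster $j$. Since $\epsilon$ and $j$ are arbitrary, (iii) follows. \qed

\subsection*{Proof of Corollary \ref{c:guess}}
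Condition on the graph, which w.h.p.\ has more than $p$ components. Normalizing the vectors $D^{1/2}\mathbf 1_{\mathcal C}$ gives an orthonormal basis of the kernel. In this basis a uniform frame is $\Xi M$, where $\Xi$ has independent standard normal rows $g_{\mathcal C}\in\mathbb R^p$ and $M=(\Xi^\top\Xi)^{-1/2}$. Every vertex of $\mathcal C$ receives the row $g_{\mathcal C}M/\|g_{\mathcal C}M\|$. A returned set is therefore the union of the components with $g_{\mathcal C}\in\widehat B$, where $\widehat B$ is a Boolean combination of a bounded number of sets defined by linear or quadratic inequalities. These combinations form a Vapnik--Chervonenkis class $\mathcal B$ that depends only on $p$.

Let $\gamma$ be the standard normal law, and put $\omega_{\mathcal C}=|\mathcal C\cap\cV_n^{(j)}|/|\cV_n|$. Symmetrization and Dudley's entropy bound for such classes \cite[Sections 2.2, 2.3 and 2.6]{VW} give
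\[
\bbE\sup_{B\in\mathcal B}\Bigl|\sum_{\mathcal C}\omega_{\mathcal C}\bigl(\mathbf 1_B(g_{\mathcal C})-\gamma(B)\bigr)\Bigr|\le C\Bigl(\sum_{\mathcal C}\omega_{\mathcal C}^2\Bigr)^{1/2}\le C\max_{\mathcal C}\omega_{\mathcal C}^{1/2}.
\]
The right side is $o_P(1)$ by Theorem \ref{t:main}(iii). Thus $|\widehat{\mathcal C}\cap\cV_n^{(j)}|/|\cV_n|=\pi_j\gamma(\widehat B)+o_P(1)$. Summing over $j$ shows that $\gamma(\widehat B)=|\widehat{\mathcal C}|/|\cV_n|+o_P(1)$, which proves the first claim. The second follows because the slopes along $\cS_j$ converge to $\theta_j$. \qed

\end{document}
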